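\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Sharp Bounds for Security and Perturbation\\ in an Identity Disclosure Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A record in a rare category is easy to identify in released data. Ghatak and Roy (2018) gave a sufficient condition for the identification risk after post-randomization to be greatest at a single match, and used it to keep the risk below a given level $\xi$. We prove that the reciprocal of the risk is convex in the number of matches whenever the transition odds are finite and the target can keep its category. This yields a necessary and sufficient condition. We then optimize over all invariant transition matrices. For every $0<\xi<1$ we find the largest probability with which a unique record can be left unchanged; it is attained if there are at least $1/\xi$ unique records. We also find the least expected number of changed records when $1/\xi$ is an integer and the numbers of categories of frequency $1,2,\ldots,1/\xi-1$ are non-increasing after $\xi^{-2}$ unique records are set aside. For an arbitrary table of at least $1/\xi$ records we give an explicit secure matrix, and we show that exact minimization is NP-hard in general.
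\end{abstract}

\section{Introduction}

Removing names from a data-set does not make it anonymous. An intruder who knows the age, occupation or postal code of a respondent can look for the rows with those values, and is likely to succeed if there are few of them. An agency therefore alters such key variables before release. Each altered value is an error in the published file, so the agency needs to know both whether a perturbation is safe and whether a smaller one would do.

We work in the framework of Nayak, Zhang and You \cite{NZY}. A key variable $X$ is recorded for $n$ units. Its observed categories $c_1,\ldots,c_k$ have frequencies $T_1,\ldots,T_k\geq1$, and all probabilities are conditional on these frequencies. The post-randomization method (PRAM) replaces $X$ by $Z$, independently for each unit, using a transition matrix $P$ with $p_{ij}=\Pr[Z=c_j\mid X=c_i]$. Let $S_j$ be the released frequency of $c_j$. Following Gouweleeuw et al.\ \cite{GKW}, we call $P$ \emph{invariant} if
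\[
E[S_j]=\sum_iT_ip_{ij}=T_j\qquad\text{for all }j.
\]
The intruder knows that the target unit $B$ belongs to $c_i$, and picks one of the $S_i$ rows released as $c_i$ uniformly at random. Let $R_i(a)$ be the probability of a correct match given $S_i=a$. We call $P$ \emph{$\xi$-secure} if
\begin{equation}\label{eq:secure}
R_i(a)\leq\xi\quad\text{for all $i$ and all $a\geq1$ with }\Pr[S_i=a]>0.
\end{equation}

Nayak et al.\ \cite{NZY} achieved \eqref{eq:secure} for $\xi>1/3$ with inverse frequency post-randomization (IFPR). In an IFPR block, an expected number $\theta$ of units leaves each category and is spread evenly over the other categories of the block. They showed that
\begin{equation}\label{eq:psi}
R_1(1)\leq\psi(T_1,\theta),\qquad \psi(t,\theta)=\Big[t+\frac{\theta^2}{t-\theta}\Big]^{-1},
\end{equation}
and that $R_1(1)\geq R_1(2)$ under the condition
\begin{equation}\label{eq:GR}
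p_{11}\geq p_{j1}\qquad\text{for all }j.
\end{equation}
The main theorem of Ghatak and Roy \cite{GR} says that \eqref{eq:GR} implies $R_1(1)\geq R_1(a)$ for every $a$. They deduced that $c_1$ can be protected at any level $\xi$ if enough categories are at least as frequent as $c_1$. Later, Zhai and Nayak \cite{ZN} gave another unbiased post-randomization that protects every unit, also for $\xi\leq1/3$; see \cite{N} for a review. Thus it is known that small values of $\xi$ can be reached. PRAM matrices have been optimized under differential privacy \cite{ABC}, but we know of no earlier result that determines the least perturbation needed for \eqref{eq:secure}.

We replace \eqref{eq:GR} by a necessary and sufficient condition (Theorem \ref{thm:convex}). With its help we find the optimal treatment of unique records for every $\xi$, provided there are at least $1/\xi$ of them (Theorem \ref{thm:unique}). The weaker condition is needed here: if $1/\xi>2$ is not an integer, no matrix satisfying \eqref{eq:GR} attains the optimum. We then find the exact optimum for the whole table when $1/\xi$ is an integer and the rare frequencies have a decreasing profile with enough unique records (Theorem \ref{thm:table}). Finally, we remove the requirements of \cite{GR} on the number and sizes of the other categories, assuming only $n\geq1/\xi$ (Theorem \ref{thm:general}).

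\section{Our Approach}

Fix $0<\xi<1$ and put $m=1/\xi$. We call $c_i$ \emph{rare} if $T_i<m$, and \emph{unique} if $T_i=1$. Let $n_t$ be the number of categories of frequency $t$. Given $S_i=a$, the intruder is equally likely to pick each of the $T_i$ original members of $c_i$. Hence $R_i(a)\leq1/T_i$ for every $P$, and only rare categories need protection.

We assume throughout that $n\geq m$. Nothing of interest is lost. If $p_{ii}>0$ and $a$ is the largest possible value of $S_i$, then $R_i(a)=1/a\geq1/n$. So for $n<m$ a secure matrix would have to change every record.

We measure perturbation by the expected number of changed records,
\[
D(P)=\sum_iT_i(1-p_{ii}),\qquad
D^*(\xi)=\min\{D(P):P\text{ is invariant and $\xi$-secure}\}.
\]
To \emph{pool} a group of categories of total frequency $g$ means to use the block $p_{ij}=T_j/g$ on that group. This block is invariant, and by symmetry all its risks equal $1/g$. Pooling is a randomized form of $k$-anonymity \cite{S}. As we recall it, redrawing from the frequencies of a block is also the device used in \cite{ZN}, and we claim no novelty for it.

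Pooling the whole table gives a secure invariant matrix. Also, \eqref{eq:secure} is equivalent to the closed conditions
\begin{equation}\label{eq:closed}
\Pr[Z_{(B)}=c_i,\ S_i=a]\leq\xi a\Pr[S_i=a]\qquad(B\text{ in }c_i,\ a\geq1),
\end{equation}
where $Z_{(B)}$ is the released value of $B$. So the minimum $D^*(\xi)$ exists.

The risk of $c_i$ depends only on column $i$ of $P$. We therefore first find the best possible single column, and then fit such columns together into a matrix. For unique records the columns fit together cyclically. For other frequencies, fitting them together is a bin packing problem.

\section{Model, Assumptions and Results}

Let $B$ belong to $c_1$ and write $\alpha_j=p_{j1}$. Suppose that $\alpha_1>0$ and that all $\alpha_j<1$, so that the odds $\beta_j=\alpha_j/(1-\alpha_j)$ are finite. Let $N$ be the number of units other than $B$ that can be released as $c_1$. To each such unit attach its \emph{relative odds} $\beta_j/\beta_1$, where $c_j$ is its category. This gives a positive vector $x=(x_1,\ldots,x_N)$. Let $e_a$ be its elementary symmetric polynomials, with $e_0=1$ and $e_{N+1}=0$, and let $\sigma_h(x)=\sum_lx_l^h$.

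By independence, for a constant $C>0$,
\[
\Pr[Z_{(B)}=c_1,\ S_1=a]=C\beta_1^ae_{a-1},\qquad
\Pr[Z_{(B)}\neq c_1,\ S_1=a]=C\beta_1^ae_a.
\]
Since $R_1(a)=a^{-1}\Pr[Z_{(B)}=c_1\mid S_1=a]$, we recover the formula of \cite{NZY,GR}:
\begin{equation}\label{eq:risk}
\frac1{R_1(a)}=a+\frac{ae_a}{e_{a-1}},\qquad1\leq a\leq N+1.
\end{equation}
In particular (with $N\geq1$ for the second identity),
\begin{equation}\label{eq:onetwo}
\frac1{R_1(1)}=1+\sigma_1(x)=T_1+\sum_{j\geq2}\frac{T_j\beta_j}{\beta_1},\qquad
\frac1{R_1(2)}=2+\sigma_1(x)-\frac{\sigma_2(x)}{\sigma_1(x)}.
\end{equation}
Our first result describes the whole sequence \eqref{eq:risk}. All proofs are in the Appendix.

\begin{thm}\label{thm:convex}
Let $P$ be any transition matrix with $\alpha_1>0$ and all $\alpha_j<1$. Then $1/R_1(a)$ is a convex sequence on $1\leq a\leq N+1$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $R_1(1)\geq R_1(a)$ for all $a$;
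\item[(ii)] $R_1(a)$ is non-increasing in $a$;
\item[(iii)] $\sum_{j\geq2}T_j\beta_j(\beta_1-\beta_j)\geq0$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:GR} makes every term in (iii) nonnegative, so the theorem of \cite{GR} is a special case. When (iii) fails, convexity still shows that the risk is unimodal. It is known that $ae_a/e_{a-1}$ decreases in $a$ (see \cite[Proposition 2]{DW}), and related cubic inequalities for Bernoulli sums appear in \cite{HJ}.

We next bound from below the perturbation of every secure invariant matrix.

\begin{lem}\label{lem:lower}
If $P$ is invariant and $\xi$-secure, then $p_{ii}\leq\xi T_i$ for all $i$. Hence
\[
D^*(\xi)\geq L(\xi):=\sum_{i:\,T_i<1/\xi}T_i(1-\xi T_i).
\]
If $p_{ii}=\xi T_i$ for a rare $c_i$, then $m$ is an integer, exactly $m$ units can be released as $c_i$, and each of them is so released with probability $T_i/m$.
\end{lem}

Thus the bound $p_{ii}\leq\xi$ for a unique category cannot be attained unless $m$ is an integer. To state the exact bound, put
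\[
\mu=m-1,\qquad r=\lceil m\rceil-2,\qquad
v=\frac{\mu-\sqrt{r\mu(r+1-\mu)}}{r+1},
\]
and $u=(\mu-v)/r$ if $r\geq1$. Note that $r<\mu\leq r+1$. Let $x^*=(u,\ldots,u,v)$ have $r$ entries equal to $u$. If $r=0$, then $x^*=(\mu)$. If $r\geq1$, direct substitution gives
\begin{equation}\label{eq:star}
0<v\leq u,\qquad\sigma_1(x^*)=\sigma_2(x^*)=\mu.
\end{equation}
Let $p^*=p^*(\xi)$ be the root in $(0,1)$ of
\begin{equation}\label{eq:pstar}
p+\sum_{l=1}^{r+1}\frac{px_l^*}{1-p+px_l^*}=1.
\end{equation}
It is unique because the left side increases strictly from $0$ to $r+2$. If $m$ is an integer, then $p^*=\xi$. If $\xi\geq1/2$, then $p^*=1/(1+\sqrt\mu)$.

\begin{thm}\label{thm:unique}
Let $0<\xi<1$.
\begin{enumerate}
\item[(a)] If $T_1=1$, then every invariant $\xi$-secure matrix has $p_{11}\leq p^*$. The inequality is strict if the matrix satisfies \eqref{eq:GR} and $m>2$ is not an integer.
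\item[(b)] If $n_1\geq m$, there is an invariant matrix that changes only unique categories, and under which each unique category has $p_{ii}=p^*$ and $\max_aR_i(a)=\xi$.
\end{enumerate}
In particular, $D^*(\xi)=n_1(1-p^*)$ if $n_1\geq m$ and all rare categories are unique. The last condition always holds when $\xi\geq1/2$.
\end{thm}

For $t<m$, let $\theta^\star(t)\in(0,t)$ solve $\psi(t,\theta)=\xi$. This is the parameter used in \cite{GR}. Table \ref{tab} compares it with the optimum.

\begin{table}[ht]
\centering
\caption{Probability of leaving a unique record unchanged at security level $\xi$}
\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
$\xi$&0.1&0.15&0.2&0.25&0.3&0.4&0.5\\
\hline\hline
$1-\theta^\star(1)$&0.0917&0.1327&0.1716&0.2087&0.2446&0.3139&0.3820\\
\hline
$p^*(\xi)$&0.1000&0.1499&0.2000&0.2500&0.2986&0.3941&0.5000\\
\hline
\end{tabular}
\end{table}

We now turn to tables with several rare frequencies. In a finely classified table one expects many unique categories, fewer of frequency two, and so on. For such tables and integer $m$, the bound of Lemma \ref{lem:lower} is attained in all rare categories at once.

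\begin{thm}\label{thm:table}
Let $M=\lceil1/\xi\rceil$, and suppose that $(n_1-M^2,n_2,\ldots,n_{M-1})$ is nonnegative and non-increasing.
\begin{enumerate}
\item[(a)] If $1/\xi$ is an integer, then
\[
D^*(\xi)=L(\xi)=\sum_{t=1}^{M-1}n_t\,t(1-\xi t).
\]
For any $\xi$, we have $(1-2\xi)L(1/M)\leq D^*(\xi)\leq L(1/M)$.
\item[(b)] Some invariant $\xi$-secure matrix with $D(P)<L(1/M)+1$ has the following stronger property. If the rows are released in uniformly random order, then, given all the released values of $Z$, no row has probability more than $1/M$ of belonging to any specified unit.
\end{enumerate}
\end{thm}

Part (b) covers every strategy based on the released key variable, even if the intruder knows $P$ and the original frequencies. For integer $1/\xi$ it costs less than one expected change above the optimum. The next statement explains why Theorem \ref{thm:table} restricts the table.

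\begin{prop}\label{prop:hard}
Given a frequency table and an integer $m$, it is strongly NP-hard to decide whether $D^*(1/m)=L(1/m)$.
\end{prop}

An explicit secure matrix is nevertheless available for every table. For $t<m\leq t+s$, let $\theta(t,s)$ be the root of
\begin{equation}\label{eq:theta}
t+\frac{s\theta^2}{(t-\theta)(s-\theta)}=m,\qquad0<\theta\leq\frac{ts}{t+s}.
\end{equation}
The left side increases strictly from $t$ to $t+s$ on this interval. Comparison with \eqref{eq:psi} shows that $\theta(t,s)<\theta^\star(t)$, and that $\theta(t,s)\to\theta^\star(t)$ as $s\to\infty$. For rare $c_i$ put
\[
\theta_i=\theta(T_i,n-T_i),\qquad\kappa_i=\frac{n\theta_i}{T_i(n-T_i)}\in(0,1],
\]
and put $\theta_i=\kappa_i=0$ otherwise. Define
\begin{equation}\label{eq:matrix}
p_{ij}=\max(\kappa_i,\kappa_j)\frac{T_j}{n}\quad(j\neq i),\qquad p_{ii}=1-\sum_{j\neq i}p_{ij}.
\end{equation}
Our benchmark is $U=\sum_{i:\,T_i<m}\theta^\star(T_i)$. This is the expected number of changes that the bound \eqref{eq:psi} calls for in the rare categories alone.

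\begin{thm}\label{thm:general}
Consider any table with $n\geq1/\xi$ and at least one rare category.
\begin{enumerate}
\item[(a)] The matrix \eqref{eq:matrix} is invariant and $\xi$-secure, and $D(P)\leq2\sum_i\theta_i<2U$.
\item[(b)] If $U\geq2/\xi$, there is an invariant $\xi$-secure matrix with $D(P)=U$ that changes only rare categories.
\item[(c)] If $c_1$ is the only rare category and $s=\min_{j\geq2}T_j$, then $D^*(\xi)=2\theta(T_1,s)$. The minimum is attained by a block of two categories.
\end{enumerate}
\end{thm}

Letting $s\to\infty$ in (c) shows that the constant $2$ in $D^*(\xi)<2U$ cannot be lowered.

\section{Numerical Results}

The figures below come from the formulas of Section 3; no simulation is involved.

The example in \cite{GR} has frequencies $(2,205,431,106,230,221,611,194)$ and $\xi=0.1$. It is treated there with an IFPR block of six categories and $\theta^\star=1.6569$, which changes $9.94$ records on average. By Theorem \ref{thm:general}(c), it is optimal to use only the categories of frequencies $2$ and $106$. Equation \eqref{eq:theta} becomes $98\theta^2+864\theta-1696=0$, so $\theta=1.6530$. The optimal block and its cost are
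\[
\begin{pmatrix}0.1735&0.8265\\0.0156&0.9844\end{pmatrix},\qquad D^*(0.1)=3.31.
\]

Next take $\xi=0.25$ and $(n_1,n_2,n_3)=(1000,300,100)$. Here $U=1292.4$, while Theorem \ref{thm:table} gives $D^*(0.25)=1125$. One optimal matrix pools each category of frequency three with a unique one, those of frequency two in pairs, and the remaining unique ones in fours.

Finally, take three unique records and $\xi=0.4$. Then $x^*=(1.1830,0.3170)$, and Theorem \ref{thm:unique} gives the optimal matrix
\[
\begin{pmatrix}0.3941&0.4349&0.1710\\0.1710&0.3941&0.4349\\0.4349&0.1710&0.3941\end{pmatrix}.
\]
Its risks at $a=1,2,3$ are $0.4$, $0.4$ and $1/3$. It violates \eqref{eq:GR} and satisfies condition (iii) of Theorem \ref{thm:convex} with equality.

\section{Conclusion}

One weighted inequality decides whether a single match is the worst case. Together with matching lower bounds, this gives the least perturbation when the rare categories are all unique and number at least $1/\xi$, and when only one category is rare. A packing argument gives it for the decreasing profiles of Theorem \ref{thm:table} when $1/\xi$ is an integer.

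We have not found the analogue of $p^*(\xi)$ for general frequencies $t\geq2$ when $1/\xi$ is not an integer. Also, as in \cite{NZY,GR}, the intruder uses only the key variable. Information in the other released variables is outside the model.

\section*{Appendix}

\subsection*{Proof to Theorem \ref{thm:convex}}

We reduce to the first few coefficients by differentiation, as in the classical proof of Newton's inequalities \cite{HLP}. The case $N=0$ is trivial, so let $N\geq1$. Put
\[
f(z)=\prod_{l=1}^N(1+x_lz),\qquad
g_a=\frac{f^{(a+1)}(0)}{f^{(a)}(0)}=\frac{(a+1)e_{a+1}}{e_a}\quad(0\leq a\leq N).
\]
By \eqref{eq:risk}, $1/R_1(a)=a+g_{a-1}$. It is enough to prove that $(g_a)$ is convex.

Fix $0\leq a\leq N-2$. By Rolle's theorem all roots of $f^{(a)}$ are real and negative. Hence
\[
f^{(a)}(z)=f^{(a)}(0)\prod_{l=1}^{N-a}(1+y_lz)\qquad\text{with all }y_l>0.
\]
Write $\sigma_h=\sigma_h(y)$. The first three derivatives of the product at $0$ are $\sigma_1$, $\sigma_1^2-\sigma_2$ and $\sigma_1^3-3\sigma_1\sigma_2+2\sigma_3$. The second is positive since $N-a\geq2$. Therefore
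\[
g_a=\sigma_1,\qquad g_{a+1}=\sigma_1-\frac{\sigma_2}{\sigma_1},\qquad
g_{a+2}=\sigma_1-\frac{2(\sigma_1\sigma_2-\sigma_3)}{\sigma_1^2-\sigma_2}.
\]
By the Cauchy--Schwarz inequality,
\[
g_a-2g_{a+1}+g_{a+2}=\frac{2(\sigma_1\sigma_3-\sigma_2^2)}{\sigma_1(\sigma_1^2-\sigma_2)}\geq0.
\]

A convex sequence is non-decreasing exactly when its first difference is nonnegative. So (i) and (ii) are both equivalent to $R_1(1)\geq R_1(2)$. By \eqref{eq:onetwo}, this says that $\sum_lx_l(1-x_l)\geq0$. The other members of $c_1$ have $x_l=1$ and contribute nothing. Multiplying by $\beta_1^2$ gives (iii). \qed

\subsection*{Proof to Lemma \ref{lem:lower}}

Summing \eqref{eq:closed} over $a\geq1$ gives $p_{ii}\leq\xi E[S_i]=\xi T_i$. The bound on $D^*(\xi)$ follows.

Suppose that $p:=p_{ii}=\xi T_i<1$. Then \eqref{eq:closed} is an equality for every $a$. Let
\[
F(z)=E[z^{S_i}]=\prod_j(1-p_{ji}+p_{ji}z)^{T_j}.
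\]
Multiplying the equalities by $z^{a-1}$ and summing gives $pF(z)/(1-p+pz)=\xi F'(z)$ for $z>0$. Since $F(1)=1$, we get $F(z)=(1-p+pz)^m$. As $F$ is a polynomial, $m$ is an integer. Comparing linear factors shows that $m$ units have probability $p$ of being released as $c_i$, and that all others have probability $0$. \qed

\subsection*{Proof to Theorem \ref{thm:unique}}

Put $b=p^*/(1-p^*)$. For a nonzero nonnegative vector $x$ of any finite length, define
\[
\Phi(x)=\sum_l\frac{x_l}{1+bx_l},\qquad
\rho(x)=\frac{\sigma_1(x)^2}{\sigma_2(x)},\qquad
G(x)=\sigma_1(x)\Big(1-\frac1{\rho(x)}\Big).
\]
The function $\Phi$ increases in each coordinate, $\rho$ is unchanged by scaling, and $G$ is homogeneous of degree one. Equation \eqref{eq:pstar} reads $p^*+b\Phi(x^*)=1$.

\medskip\noindent\textbf{Part (b).}
We have $n_1\geq r+2$. On the unique categories use the circulant matrix with first row
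\[
\Big(p^*,\ \frac{bx_1^*}{1+bx_1^*},\ \ldots,\ \frac{bx_{r+1}^*}{1+bx_{r+1}^*},\ 0,\ldots,0\Big).
\]
It is doubly stochastic, hence invariant. Every column has relative odds $x^*$, and $\sigma_2(x^*)\leq\sigma_1(x^*)=\mu$. By Theorem \ref{thm:convex}, the largest risk is $1/(1+\mu)=\xi$. This proves (b).

Apply Lemma \ref{lem:lower} to this matrix on a table of $r+2$ unique records. We get $p^*\leq\xi$, that is,
\begin{equation}\label{eq:b}
b\leq1/\mu.
\end{equation}

\medskip\noindent\textbf{Part (a).}
We use the following consequence of majorization \cite{HLP}, padding vectors with zeros as needed.
\begin{quote}
(M) A vector $(w,\ldots,w,w')$ with $0\leq w'\leq w$ majorizes every nonnegative vector with the same sum and entries at most $w$. Unless the two agree up to order, the first has strictly larger $\sigma_2$ and strictly smaller $\Phi$.
\end{quote}
The main step is the claim that
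\begin{equation}\label{eq:claim}
\sigma_1(x)\geq\mu\ \text{ and }\ G(x)\geq\mu-1\quad\Longrightarrow\quad\Phi(x)\geq\Phi(x^*).
\end{equation}

We first deduce (a) from it. Let $P$ be invariant and secure, with $T_1=1$ and $p:=p_{11}\geq p^*$. If $p=1$, invariance gives $R_1(1)=1$, which is impossible. So $\sum_{j\geq2}T_j\alpha_j=1-p\in(0,1)$. Thus all odds are finite and $N\geq1$. By \eqref{eq:onetwo}, the relative odds $x$ satisfy the hypotheses of \eqref{eq:claim}. Invariance and $\beta_1\geq b$ give
\[
1=p+\sum_l\frac{\beta_1x_l}{1+\beta_1x_l}\geq p+b\Phi(x)\geq p^*+b\Phi(x^*)=1.
\]
Hence $p=p^*$ and $\Phi(x)=\Phi(x^*)$.

Now suppose also that $m>2$ is not an integer. Then $u>1$, since otherwise \eqref{eq:star} would force $u=v=1$ and $\mu=r+1$. Under \eqref{eq:GR} all $x_l\leq1$. Scaling $x$ down to sum $\mu$ and applying (M) gives $\Phi(x)>\Phi(x^*)$, a contradiction. This proves the strict inequality.

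It remains to prove \eqref{eq:claim}. If $r=0$, then
\[
\Phi(x)\geq\frac{\sigma_1(x)}{1+b\sigma_1(x)}\geq\frac{\mu}{1+b\mu}=\Phi(x^*).
\]
So let $r\geq1$. Then $\mu>1$, and the hypothesis on $G$ gives $\rho(x)>1$.

\medskip\noindent\textbf{Step 1: reduction to two values.}
This is the familiar equal variable argument; see \cite{C}. By compactness, we may assume that $x$ minimizes $\Phi$ among nonnegative vectors with the same length, $\sigma_1$ and $\sigma_2$.

Suppose that $x$ has three entries $y_1>y_2\geq y_3>0$. For small $\varepsilon>0$, the cubic $(z-y_1)(z-y_2)(z-y_3)+\varepsilon$ has signs $-,+,-,+$ at $0$, $y_2$, $(y_1+y_2)/2$, $y_1$. So it has three positive roots. Replace the three entries by these roots. Of their elementary symmetric functions $E_1,E_2,E_3$, the first two are preserved and the third decreases. Thus $\sigma_1$ and $\sigma_2$ are preserved. The contribution of the three entries to $b\Phi$ is
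\[
3-\frac{3+2bE_1+b^2E_2}{1+bE_1+b^2E_2+b^3E_3},
\]
which strictly decreases. This contradicts minimality.

Hence, up to order and zeros, $x=w(1,\ldots,1,s)$ with $h\geq1$ ones and $0\leq s<1$. For such a vector
\begin{equation}\label{eq:rho}
\rho=\frac{(h+s)^2}{h+s^2},
\end{equation}
which increases strictly from $h$ to $h+1$ as $s$ runs over $[0,1]$.

\medskip\noindent\textbf{Step 2: the case $\rho(x)\geq\mu$.}
Scale $x$ down to sum $\mu$. This does not increase $\Phi$, and now $\sigma_2(x)\leq\mu=\sigma_2(x^*)$. By (M), the largest entry of $x$ cannot exceed $u$. A second use of (M) gives $\Phi(x)\geq\Phi(x^*)$.

\medskip\noindent\textbf{Step 3: a monotone curve.}
For $0\leq s\leq1$, with $s>0$ if $r=1$, let
\[
y(s)=w(s)(\underbrace{1,\ldots,1}_{r},s),\qquad w(s)=\frac{(\mu-1)(r+s)}{r(r-1+2s)}.
\]
Then $G(y(s))=\mu-1$. Since $G(x^*)=\mu-1$ too, we have $y(v/u)=x^*$. We show that $\Phi(y(s))$ is non-increasing.

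Put $\Delta=(r+s)(r-1+2s)$, $c=bw(s)$ and $Q(s)=r(r-1)+2(r-1)s+2s^2$. Differentiation gives $w'=-(r+1)w/\Delta$ and $(sw)'=Q(s)w/\Delta$. Hence
\[
\frac{d}{ds}\Phi(y(s))=\frac w\Delta\left[\frac{Q(s)}{(1+cs)^2}-\frac{r(r+1)}{(1+c)^2}\right].
\]
Holding $c$ fixed, it suffices to show that
\begin{equation}\label{eq:ends}
(1+c)\sqrt{Q(z)}\leq(1+cz)\sqrt{r(r+1)}\qquad(0\leq z\leq1).
\end{equation}
Since $Q(z)=2\big(z+\frac{r-1}2\big)^2+\frac{r^2-1}2$, the left side is convex in $z$. The right side is linear, and equality holds at $z=1$. So we need only check $z=0$, where \eqref{eq:ends} reads
\[
(1+c)^2(r-1)\leq r+1.
\]
This is clear for $r=1$. For $r\geq2$, use \eqref{eq:b} and $\mu\leq r+1$ to get
\[
c\leq bw(0)\leq\frac{\mu-1}{\mu(r-1)}\leq\frac r{r^2-1}.
\]
The required inequality then follows from $(r+1)^3(r-1)-(r^2+r-1)^2=r^2-2>0$.

\medskip\noindent\textbf{Step 4: the case $\rho(x)<\mu$.}
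Suppose first that $r<\rho(x)<\mu$. Since $\rho(x^*)=\mu\leq r+1$, equation \eqref{eq:rho} gives $h=r$ and $0<s<v/u$. As $G(x)\geq\mu-1$, we have $x\geq y(s)$ in every coordinate. By Step 3,
\[
\Phi(x)\geq\Phi(y(s))\geq\Phi(y(v/u))=\Phi(x^*).
\]

Suppose next that $\rho=\rho(x)\leq r$, so that $r\geq2$. The Cauchy--Schwarz inequality gives $\Phi(x)\geq\sigma_1^2/(\sigma_1+b\sigma_2)$. Therefore
\[
\frac1{\Phi(x)}\leq\frac1{\sigma_1}+\frac b\rho
\leq\frac{1-1/\rho}{\mu-1}+\frac b\rho
\leq\frac{1-1/r}{\mu-1}+\frac br=\frac1{\Phi(y(0))}.
\]
The second inequality uses $G(x)\geq\mu-1$. The third uses $b<1/(\mu-1)$, which follows from \eqref{eq:b}. By Step 3, $\Phi(x)\geq\Phi(y(0))\geq\Phi(x^*)$. This proves \eqref{eq:claim}.

The last assertion of the theorem follows by applying (a) to each unique category and using (b). \qed

\subsection*{Proof to Theorem \ref{thm:table}}

\noindent\textbf{Step 1: fractional packing.}
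A \emph{pattern of weight $K$} is a vector $\pi=(\pi_1,\pi_2,\ldots)$ of nonnegative integers with $\sum_tt\pi_t=K$. Let $\delta_t$ be the $t$-th unit vector, let $\delta_0=0$, and let $\mathbf1_j=\delta_1+\cdots+\delta_j$. We claim that, for $K\geq1$ and $0\leq j\leq K$, the vector $\mathbf1_j$ is a nonnegative linear combination of patterns of weight $K$. This is a fractional form of the perfect packing theorem of Coffman et al.\ \cite{CCG}. We include a proof by induction on $j+K$.

The case $j=0$ is trivial, so let $j\geq1$. If $K\leq2j$, then
\[
\mathbf1_j=\mathbf1_{j'}+\frac12\sum_{t=K-j}^j(\delta_t+\delta_{K-t}),\qquad j'=\max(K-j-1,0)<j,
\]
and the induction hypothesis applies to $\mathbf1_{j'}$. If $K>2j$, induction gives $\mathbf1_j=\sum y_\pi\pi=\sum y'_{\pi'}\pi'$, with patterns $\pi$ of weight $j$ and $\pi'$ of weight $K-j$. Each $\pi+\pi'$ has weight $K$, and
\[
\sum_{\pi,\pi'}y_\pi y'_{\pi'}(\pi+\pi')=\Big(\sum y_\pi+\sum y'_{\pi'}\Big)\mathbf1_j.
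\]
This proves the claim.

\medskip\noindent\textbf{Step 2: rounding.}
Set aside $M^2$ unique categories. The vector $\nu=(n_1-M^2,n_2,\ldots,n_{M-1})$ is a nonnegative combination of $\mathbf1_1,\ldots,\mathbf1_{M-1}$. By Step 1 and Carath\'eodory's theorem for cones in $\mathbb R^{M-1}$, we can write $\nu=\sum y_\pi\pi$ with $y_\pi>0$, using at most $M-1$ patterns of weight $M$.

Take $\lceil y_\pi\rceil$ copies of each pattern. Regard each copy as a group with $\pi_t$ places for categories of frequency $t$. There are enough places for all categories counted by $\nu$. The places left empty have total size
\[
M\sum_\pi(\lceil y_\pi\rceil-y_\pi)\leq M(M-1).
\]
Fill each empty place of size $t$ with $t$ of the unique categories set aside. Every group now has total frequency exactly $M$, and at least $M$ unique categories remain.

\medskip\noindent\textbf{Step 3: part (a).}
Pool each group. Arrange the remaining unique categories in a cycle, and send each to itself or to one of its next $M-1$ neighbours, with probability $1/M$ each. Leave the categories that are not rare unchanged. This matrix is invariant.

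For each rare $c_i$, exactly $M$ units, including its own members, can be released as $c_i$, and each has probability $T_i/M$. By symmetry $R_i(a)=a^{-1}(a/M)=1/M\leq\xi$. Thus $D^*(\xi)\leq L(1/M)$. If $\xi=1/M$, Lemma \ref{lem:lower} gives equality.

For general $\xi$, put $A_h=\sum_{t<M}t^hn_t$. For $j<M$ we have
\[
\sum_{t\leq j}t^2=\frac{2j+1}3\sum_{t\leq j}t\leq\frac{2M}3\sum_{t\leq j}t.
\]
Since $(n_1,\ldots,n_{M-1})$ is a nonnegative combination of the $\mathbf1_j$, it follows that $A_2\leq2MA_1/3$. Hence $L(1/M)=A_1-A_2/M\geq A_2/(2M)$, and
\[
L(1/M)-L(\xi)=(\xi-1/M)A_2\leq2(M\xi-1)L(1/M)\leq2\xi L(1/M).
\]
Lemma \ref{lem:lower} now gives the lower bound.

\medskip\noindent\textbf{Step 4: part (b).}
In place of the cycle, split the remaining unique categories into groups of size $M$ and one group of size $g$ with $M\leq g<2M$. Pool these groups. The matrix is still invariant and secure, and $D$ increases by $(g-1)-g(1-1/M)=g/M-1<1$.

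Count each category that is not rare as a group of its own. Then every unit lies in a group of at least $M$ units whose released values are independent and identically distributed. With the rows in random order, all members of a group have the same probability of occupying a given row, conditionally on the released values. These events are disjoint, so each has probability at most $1/M$. \qed

\subsection*{Proof to Proposition \ref{prop:hard}}

The following problem, \textsc{3-Partition}, is strongly NP-complete \cite{GJ}. Given $3q$ integers strictly between $A/4$ and $A/2$ with sum $qA$, decide whether they can be split into $q$ sets of sum $A$.

Take these integers as frequencies, add $q$ \emph{large} categories of frequency $A+1$, and put $m=2A+1$. All categories are rare, and $n=qm$. If a split exists, pool each of its sets with one large category. This attains $L(1/m)$.

Conversely, suppose that a secure invariant matrix attains $L(1/m)$. Then $p_{ii}=T_i/m$ for every $i$. For a large $c_i$, let $C_i$ be the set of categories $c_j$ with $p_{ji}>0$. By Lemma \ref{lem:lower}, $C_i$ contains $c_i$, has total frequency $m$, and satisfies $p_{ji}=(A+1)/m>1/2$ for all its members. Since the rows of $P$ sum to one, the sets $C_i$ are disjoint. Removing the large category from each gives the required split. \qed

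\subsection*{Proof to Theorem \ref{thm:general}}

\noindent\textbf{Part (a).}
Since every $\kappa_i\leq1$, we have $p_{ii}\geq T_i/n\geq p_{ji}$ for $j\neq i$. So $P$ is a transition matrix. It is invariant because $T_ip_{ij}=T_jp_{ji}$. For rare $c_i$, we also have
\[
0<p_{ii}\leq1-\frac{\theta_i}{T_i}<1,\qquad p_{ji}\geq\frac{\theta_i}{n-T_i}\quad(j\neq i).
\]
Theorem \ref{thm:convex}, \eqref{eq:onetwo} and \eqref{eq:theta} give
\[
\frac1{R_i(a)}\geq\frac1{R_i(1)}\geq T_i+\frac{\theta_i}{T_i-\theta_i}\cdot\frac{(n-T_i)\theta_i}{n-T_i-\theta_i}=m.
\]
Finally, $D(P)\leq\sum_i\sum_{j\neq i}(\kappa_i+\kappa_j)T_iT_j/n=2\sum_i\theta_i<2U$.

\medskip\noindent\textbf{Part (b).}
In this part all indices refer to rare categories. Put $\theta_i^\star=\theta^\star(T_i)$ and $q_i=1-\theta_i^\star/T_i$. By \eqref{eq:psi},
\[
m=\frac{T_i(1-q_i+q_i^2)}{q_i}\geq\frac{3T_i}{4q_i}.
\]
So for $W\geq2m$ we have $q_i\geq T_i/W$, that is, $\theta_i^\star\leq T_i(1-T_i/W)$. The function $w(1-w/W)$ increases strictly on $[0,T_i]$. It therefore takes the value $\theta_i^\star$ at a unique point $w_i(W)\in[\theta_i^\star,T_i]$, which is continuous in $W$.

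The sum $\sum_iw_i(W)$ lies between $U\geq2m$ and $n$. By the intermediate value theorem, it equals $W$ for some $W\geq2m$. For this $W$ define
\[
p_{ij}=\frac{w_iw_j}{T_iW}\quad(j\neq i),\qquad
p_{ii}=1-\frac{w_i}{T_i}\Big(1-\frac{w_i}W\Big)=q_i,
\]
and leave the other categories unchanged. This is an invariant transition matrix with $D(P)=U$.

Since $w_j\leq T_j$ for all $j$, we have $1>p_{ii}\geq w_i/W\geq p_{ji}$ for $j\neq i$. So Theorem \ref{thm:convex} applies to column $i$. The odds of an event are at least its probability, and $\sum_{j\neq i}T_jp_{ji}=\theta_i^\star$. Hence \eqref{eq:onetwo} gives
\[
\frac1{R_i(a)}\geq T_i+\frac{(\theta_i^\star)^2}{T_i-\theta_i^\star}=m.
\]

\medskip\noindent\textbf{Part (c).}
Apply (a) to the table formed by $c_1$ and a category of frequency $s$, and leave the rest unchanged. This gives $D^*(\xi)\leq2\theta(T_1,s)$.

Conversely, let $P$ be invariant and secure, and put $\theta=T_1(1-p_{11})$. Lemma \ref{lem:lower} gives $\theta>0$. By invariance $\sum_{j\geq2}T_jp_{j1}=\theta$. Hence $D(P)\geq2\theta$, and $p_{j1}\leq\theta/s$ for $j\geq2$.

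Suppose that $\theta<\theta(T_1,s)$. Then $\theta<\min(T_1,s)$, so $p_{11}>0$ and all odds are finite. Also $\sum_{j\geq2}T_j\beta_j\leq\theta/(1-\theta/s)$. By \eqref{eq:onetwo},
\[
\frac1{R_1(1)}\leq T_1+\frac{s\theta^2}{(T_1-\theta)(s-\theta)}<m,
\]
which contradicts security. Therefore $D(P)\geq2\theta(T_1,s)$. \qed

\end{document}
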